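# Feature Collapse in Two-Layer Networks: Reused vs. Fresh Batches Beyond Two Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In the first few steps of gradient descent, reusing a batch lets a two-layer network pick up target directions that fresh batches miss. We determine which directions the network ends up with if it keeps reusing its data, and find that the comparison reverses. The target is a sum of $M$ single-index models in dimension $d$ with information exponent $k\ge3$. The first layer has width $N$ and is trained by normalized gradient descent on the correlation loss, with $n\gg d$ samples. Under nondegeneracy conditions, reuse creates a drift that is shared by all neurons and sends them to at most two target directions. Every other direction $r$ has a sharp sample threshold
$$n_r=d\left(\frac{R_r^2\,d}{2\log N}\right)^{k-3/2},$$
where $R_r>0$ is determined by the blow-up times of a scalar differential equation. Below $n_r$, no neuron aligns with this direction at any time. Above $n_r$, it is learned by $N^{1-(n_r/n)^{2/(2k-3)}+o(1)}$ neurons. For $M\ge3$ and polynomial width, the threshold for learning every direction is therefore of order $d^{k-1/2}/(\log d)^{k-3/2}$, whereas one pass over $d^{k-1}$ samples suffices.

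## 1 Introduction

A wide network can represent several features at once because different neurons specialize to different features. When the first layer is trained on the correlation loss, the neurons do not interact, and their diversity has to come from the initialization. This works with fresh samples: each neuron amplifies its small initial preference, and a wide layer recovers all components of an additive target [OSSW24].

In practice, samples are used many times. Theory has mostly found this to be an advantage, because a second visit to a sample exposes nonlinear functions of its label [DTA+24, LOSW24, ADK+24]. Moniri and Hassani [MH26] studied this effect for linear-width networks and additive targets. They describe the spectral outliers of the weights after two steps, and show that with a reused batch these outliers correlate with target directions of information exponent greater than one. This suggests that continued training would turn the outliers into a full set of features.

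Their formula also gives a reason for doubt. For a target without a linear part, the first new vector created by reuse has overlap $(d/n)\,\mathsf E[y^2\,\beta_r^\top x]$ with the target direction $\beta_r$ [MH26, Theorem 6]. This quantity does not depend on where a neuron was initialized. The force that speeds up learning is common to all neurons, so it competes with the randomness that makes them different. We ask:

> *Which directions does the network learn when training on reused data is continued indefinitely? How does their number depend on the sample size and the width? Can reuse require more samples than a single pass?*

### 1.1 Contributions

- We describe the fate of individual neurons for all time, under full-batch and multi-epoch mini-batch training. After rescaling, the $M$ overlaps of a neuron follow $M$ forced scalar equations, and the neuron learns the direction whose equation blows up first (Theorem 2).
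- We find the sample threshold of every direction, including its constant, and the exponent of the number of neurons that learn it (Theorem 3). Below these thresholds at most two directions are learned, however large $M$ is (Corollary 4). For odd $k$ and linear width, we also obtain the number and sizes of the singular values at the end of training (Corollary 5).
- We show that one pass over $d^{k-1}$ samples learns all $M$ directions (Theorem 7). At polynomial width, reuse thus raises the sample threshold by a factor of at least $\sqrt d$, up to logarithms.

## 2 Prior Work

**Few-Step Models.** One gradient step in the linear-width regime is analyzed in [BES+22, MLHD24], and two steps in [MH26]. We take the additive target and the comparison of reused and fresh batches from [MH26]. Our proofs do not use its expansions.

**Batch Reuse.** That repeated updates produce powers of the label, beginning with $y^2$, is due to [DTA+24, LOSW24, ADK+24]. The role of the step-size is studied in [TME25], and limiting dynamics of multi-pass SGD in [FW26]. For a truncated quadratic link, full-batch training saves a logarithmic factor over one-pass SGD [KJW+26]. Hessian transitions after boundedly many steps are characterized in [MW26]. These works do not determine how the neurons of a wide layer are distributed among features at long times. Separations in favor of one-pass SGD are known for specially constructed convex problems [AKL21].

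**Single-Index and Additive Models.** One-pass SGD learns single-index [BGJ21] and additive [OSSW24] targets from about $d^{k-1}$ samples. Uniform convergence gives about $d^k$ for gradient flow on single-index targets [BBSS22]. Viewing specialization as a race between overlaps comes from [OSSW24, BGP24, RNWL25], where the initialization and the signal strengths decide the race. We show that reuse adds a forcing term to this race, and we locate the sample sizes at which it changes the outcome.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\psi_1}$ for the sub-exponential norm, and $H_\ell$ for the probabilist's Hermite polynomials. Constants $c,C>0$ do not depend on $d,n,N$ and may change between lines. We set $\phi=d/n$. The symbols $\tilde O$ and $\lesssim$ hide constants and powers of $\log(1/\phi)$. "With high probability" means with probability $1-o(1)$.

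## 3 Problem Setting

We observe $n$ independent samples
$$x_j\sim\mathsf N(0,I_d),\qquad y_j=\sum_{r=1}^M g_r(\beta_r^\top x_j)+\zeta_j,\tag{1}$$
where $U=[\beta_1,\dots,\beta_M]$ has orthonormal columns and $\zeta_j$ is independent centered Gaussian noise of fixed variance, possibly zero.

The network is $f(x)=a^\top\sigma(Wx)$, with $N$ neurons. The rows $w_{i,0}$ of $W_0$ are uniform on the unit sphere. The entries of $a$ are i.i.d., symmetric and nonzero, and stay fixed while $W$ is trained. All these variables are independent of each other and of the data.

The samples are split into $Q\le\sqrt{n/d}$ batches of equal size, which are visited cyclically. Let $B_t$ be the batch used at step $t$. We take a gradient step on the correlation loss $1-|B_t|^{-1}\sum_{j\in B_t}y_jf(x_j)$ and normalize each row:
$$w_{i,t+1}\ \propto\ w_{i,t}+\frac{\eta a_i}{|B_t|}\sum_{j\in B_t}y_j\,\sigma'(w_{i,t}^\top x_j)\,x_j,\qquad\|w_{i,t+1}\|=1.\tag{2}$$
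Unlike [MH26], we put no absolute value in the loss, and we normalize, as is usual over long horizons [BGJ21, OSSW24]. Neuron $i$ has *sign* $\omega_i=\operatorname{sign}(a_i)$ and *effective step-size* $\gamma_i=\eta|a_i|$. The constant $\gamma_0>0$ below depends only on $\sigma$ and the links, and is fixed in Section 7.

**Settings.**

- **Reused Batch Setting.** Training continues forever, and $\max_i\gamma_i\le\gamma_0/Q$ with high probability. For $Q=1$ this is full-batch gradient descent. It includes the scalings $a_i\sim\mathsf N(0,1/N)$ and $\eta\asymp N^\alpha$, $\alpha<1/2$, of [MH26].
- **Fresh Batch Setting.** Training stops after one pass, with $Q\asymp\sqrt{n/d}$. Here $a_i=\pm N^{-1/2}$ and $\eta=\gamma\sqrt N$ for a constant $\gamma\in(0,\gamma_0]$.

### 3.1 Conditions

**Condition 1.** *The number $M$, the links and the activation are fixed. The activation is $C^3$, with bounded first three derivatives and Hermite expansion $\sigma=\sum_\ell c_\ell H_\ell$. The links are polynomials $g_r=\sum_{\ell\ge k}g_{r,\ell}H_\ell$ with $k\ge3$. The functions $\psi_r(m)=\sum_\ell\ell!\,c_\ell g_{r,\ell}m^\ell$ satisfy*
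$$\psi_r'(m)=\kappa_r m^{k-1}h_r(m),\qquad\kappa_r\neq0,\quad h_r(0)=1,\quad h_r>0\text{ on }[-1,1].$$

Here $\psi_r(m)$ is the correlation of the $r$-th component with a neuron of overlap $m$. Positivity of $h_r$ is a monotonicity assumption of the kind used in [BGJ21].

With $z\sim\mathsf N(0,1)$, define the *drift* and the *score* of direction $r$ by
$$b_r=\mathsf E[\sigma'(z)\sigma''(z)]\;\mathsf E[z\,g_r(z)^2],\qquad S_r=\kappa_r\,b_r^{\,k-2}.$$

**Condition 2.** *The scores are nonzero and distinct. If $k$ is odd, they do not all have the same sign.*

If $\max_r\omega S_r>0$, the maximizer $r_\omega$ is called the *winner* of the sign $\omega\in\{\pm1\}$. There are at most two winners. The activation enters all scores through one common factor, so the set of winners depends only on the target.

**Condition 3.** *We have $d,N\to\infty$, $\phi\to0$ and $n\le d^{O(1)}$. With $\mu=\phi^{1/(2k-3)}$,*
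$$\frac1\mu\sqrt{\frac{2\log N}{d}}\ \longrightarrow\ R\in[0,\infty].$$

The parameter $R$ compares the largest initial overlap in the layer with the overlap $\mu$ that reuse creates.

## 4 Dynamics of a Neuron

We first explain the limiting equation informally. After $t$ full-batch steps, a neuron contains the term $\omega\gamma t\,y_j\sigma'x_j/n$ for each sample $j$. This shifts the preactivation on that sample by $\omega\gamma t\,\phi\,y_j\sigma'$. In the next gradient, the shift gives the $r$-th overlap an extra velocity $\gamma t\,\phi\,b_r$, whatever the sign $\omega$.

The population gradient contributes the velocity $\omega\kappa_rm^{k-1}$. The two balance at overlap $\mu$ and time $\gamma t\asymp\mu^{2-k}$. On these scales the equation is
$$\frac{du}{d\tau}=\omega\kappa_r\,u^{k-1}+b_r\,\tau .\tag{3}$$

For $\xi\in\mathbb R^M$, let $T_r^\omega(\xi)\in(0,\infty]$ be the blow-up time of (3) started from $u(0)=\xi_r$, and let $T^\omega=\min_rT_r^\omega$. The *basin* of direction $r$ is
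$$\mathcal O_r^\omega=\{\xi:\ T_r^\omega(\xi)<\infty\text{ and }T_r^\omega(\xi)<T_q^\omega(\xi)\text{ for all }q\ne r\},$$
and its *critical radius* is
$$R_r=\inf\{\|\xi\|:\xi\in\mathcal O_r^+\cup\mathcal O_r^-\}.$$
For $k=3$, equation (3) is a Riccati equation, and $T_r^\omega(\xi)$ is the first positive zero of the solution of the Airy equation $F''+\omega S_r\tau F=0$ with $F(0)=1$ and $F'(0)=-\omega\kappa_r\xi_r$.

**Proposition 1.** *Assume Conditions 1 and 2, and let $\tau_k$ be the blow-up time of $\dot u=u^{k-1}+\tau$, $u(0)=0$. Then $T_r^\omega(0)=\tau_k|S_r|^{-1/(2k-3)}$ if $\omega S_r>0$, and $T_r^\omega(0)=\infty$ otherwise. The basins are open, every $R_r$ is finite, and $R_r=0$ exactly when $r$ is a winner.*

Let $\xi_i=U^\top w_{i,0}/\mu$ be the rescaled initial overlap of neuron $i$. The next theorem shows that (3) decides where this neuron stays.

**Theorem 2.** *Assume the conditions of Section 3.1 with $R<\infty$, in the **reused batch** setting. Fix $\epsilon>0$, a sign $\omega$, and a compact set $\mathcal K\subset\mathbb R^M$ on which $T^\omega<\infty$. With high probability, the following hold for all neurons with $\omega_i=\omega$ and $\xi_i\in\mathcal K$.*

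*(a) $\limsup_{t\to\infty}\|w_{i,t}-UU^\top w_{i,t}\|=\tilde O(\sqrt\phi)$.*

*(b) If $T_r^\omega>T^\omega$ on $\mathcal K$, then $\sup_{t\ge0}|\beta_r^\top w_{i,t}|<\epsilon$ and $\limsup_{t\to\infty}|\beta_r^\top w_{i,t}|=\tilde O(\sqrt\phi)$.*

*(c) If $\mathcal K\subset\mathcal O_r^\omega$, then*
$$|\beta_r^\top w_{i,t}|<\epsilon\ \text{ whenever }\ \gamma_it\mu^{k-2}\le T^\omega(\xi_i)-\epsilon,$$
$$|\beta_r^\top w_{i,t}|\ge1-\epsilon\ \text{ whenever }\ \gamma_it\mu^{k-2}\ge T^\omega(\xi_i)+\epsilon.$$

Part (b) allows ties between the other directions, which is needed to control every neuron of the layer.

## 5 Analysis of the Learned Directions

Fix $\epsilon\in(0,1/2)$. We count the neurons that ever align with direction $r$, and those that learn it:
$$\overline N_r=\#\Big\{i:\sup_{t\ge0}|\beta_r^\top w_{i,t}|\ge\epsilon\Big\},\qquad\underline N_r=\#\Big\{i:\liminf_{t\to\infty}|\beta_r^\top w_{i,t}|\ge1-\epsilon\Big\}.$$

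**Theorem 3.** *Assume the conditions of Section 3.1. In the **reused batch** setting, the following hold with high probability for every $r$.*

*(a) If $R<R_r$, then $\overline N_r=0$.*

*(b) If $R_r<R<\infty$, then both $\underline N_r$ and $\overline N_r$ equal $N^{1-R_r^2/R^2+o(1)}$.*

*(c) If $R=\infty$, then $\underline N_r\ge1$.*

Solving $R=R_r$ for $n$ gives the threshold $n_r$ of the abstract. The width enters only through $\log N$. At a given sample size, a direction that is not a winner requires width $\exp\big((R_r^2/2+o(1))\,d\,\phi^{2/(2k-3)}\big)$.

**Corollary 4.** *In the setting of Theorem 3, the following hold with high probability.*

- *For all $t$ and every retrained second layer $\hat a$ with $\|\hat a\|_1\le C$,*
$$\mathsf E_x\Big(\hat a^\top\sigma(W_tx)-\sum_rg_r(\beta_r^\top x)\Big)^2\ \ge\sum_{r:\,R_r>R}\mathsf E[g_r(z)^2]-o(1).$$
- *If $R=0$ and the sign $\omega$ has a winner, then every neuron of that sign learns $r_\omega$. It does so after $(1+o(1))\,\gamma_i^{-1}\tau_k|S_{r_\omega}|^{-1/(2k-3)}(n/d)^{(k-2)/(2k-3)}$ steps.*

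Since $\phi$ may vanish arbitrarily slowly, the collapse also occurs in the proportional regime $n\asymp d\asymp N$. For every $\epsilon$ and every sufficiently small fixed $\phi$, with probability at least $1-\epsilon$ for large $d$, no neuron ever reaches overlap $\epsilon$ with a direction other than the winners. Otherwise, a diagonal sequence would contradict Theorem 3(a). The small overlaps that two steps create with the other directions never develop into features.

The next corollary is a long-time counterpart of the outlier count in [MH26].

**Corollary 5.** *In the setting of Theorem 3, let $k$ be odd, $N\asymp d$, and $R\in(0,\infty)\setminus\{R_1,\dots,R_M\}$. Order the directions so that $R_1\le\dots\le R_M$, and let $\Lambda=\#\{r:R_r<R\}$. With high probability, for all sufficiently large $t$, the $r$-th largest singular value of $W_t$ is*
$$N^{\frac12(1-R_r^2/R^2)+o(1)}\quad\text{for }r\le\Lambda,\qquad o(1)\quad\text{for }r>\Lambda.$$

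**Example 6.** Let $\sigma$ be GELU and $g_r=\theta_r(H_4+H_5)$ with distinct $\theta_r>0$. Then $24c_4=-5/(8\sqrt\pi)$, $c_5=0$, $\mathsf E[\sigma'\sigma'']=3/(8\sqrt\pi)$ and $\mathsf E[zg_r^2]=240\,\theta_r^2$. Conditions 1 and 2 hold with $k=4$, $h_r\equiv1$ and $S_r\propto-\theta_r^5$. At linear width and $d\ll n\ll d^{7/2}/(\log d)^{5/2}$, only the direction with the largest $\theta_r$ is learned, however close the other coefficients are.

For $k=3$, take GELU with a small nonzero bias and $g_r=H_3+\theta_rH_4$, with small distinct nonzero $\theta_r$ of both signs.

We now turn to fresh batches.

**Theorem 7.** *Assume Condition 1, $d,N\to\infty$ and $d^{k-1}\le n\le d^{O(1)}$. In the **fresh batch** setting, with high probability, for every $r$ there is a neuron with $|\beta_r^\top w_{i,Q}|\ge1-\epsilon$.*

To compare the settings, let $M\ge3$, $N\asymp d$ and $d^{k-1}\le n\ll d^{k-1/2}/(\log d)^{k-3/2}$. One pass over the data learns every direction. Full-batch training with the same data, initialization and step-size never learns more than two. Neither does multi-epoch training on the same mini-batches with the step-size divided by $Q$.

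## 6 Conclusion

The label transformation that lets reused batches escape the information exponent also suppresses the diversity of the neurons. For additive targets, this gives a sequence of sharp thresholds at the scale $d\,(d/\log N)^{k-3/2}$.

The results concern non-interacting neurons. For $Q=1$ they also hold for the squared loss when $\|a\|_1\le\phi$ (see the remark after Lemma 11), but we do not treat the squared loss with an output of order one. Condition 2 excludes odd activations and purely odd or even links, for which the drift $b_r$ vanishes. In particular, the unperturbed $H_3$ example of [MH26] is not covered.

## 7 Useful Lemmas

For a unit vector $w$, write $m=U^\top w$. Stein's lemma and Hermite orthogonality give
$$G(w):=\mathsf E[y\,\sigma'(w^\top x)\,x]=\sum_r\psi_r'(m_r)\beta_r+\nu(m)\,w,\tag{4}$$
where $\nu(m)=\mathsf E[y\,\sigma''(w^\top x)]$ is a polynomial whose terms all have degree at least $k$. In particular $\|G(w)\|\le C\|m\|^{k-1}$. We fix $\gamma_0\le1$ so that $\gamma_0(|\nu(m)|+|\psi_r'(m_r)/m_r|)\le1/2$ for all $r$ and all $\|m\|\le1$.

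We use three standard facts.

**Bernstein's inequality** [Ver18, Theorem 2.8.1]. A sum of $p$ independent variables with $\psi_1$-norm at most $K$ is within $CK(\sqrt{p\lambda}+\lambda)$ of its mean with probability at least $1-2e^{-\lambda}$.

**Initial overlaps.** Let $w$ be uniform on the sphere, $s\to0$ and $D=ds^2\to\infty$. The density of $\xi=U^\top w/s$ is of order $D^{M/2}(1-s^2\|\xi\|^2)_+^{(d-M-2)/2}$. Hence, if $\mathcal K$ is a fixed ball of positive radius or the complement of one,
$$\mathbb P(\xi\in\mathcal K)=\exp\Big(-\tfrac D2\big(\operatorname{dist}(0,\mathcal K)^2+o(1)\big)\Big).\tag{5}$$

**Discrete blow-up.** If $p>0$ and $0<hp^{k-2}\le1$, then
$$p'\ge p+hp^{k-1}\quad\Longrightarrow\quad(p')^{2-k}\le p^{2-k}-h/2.\tag{6}$$
So a sequence started at $p_0$ makes at most $2p_0^{2-k}/h$ consecutive steps of this kind.

**Lemma 8.** *Let $T(\xi)$ be the blow-up time of $\dot u=\alpha u^{k-1}+b\tau$, $u(0)=\xi$, where $\alpha\ne0$ and $b\in\mathbb R$.*

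*(a) The map $T:\mathbb R\to(0,\infty]$ is continuous. If $T<\infty$, then $u\to\pm\infty$ as $\tau\to T$, with $\alpha u^k>0$.*

*(b) If $T(\xi)<\infty$, there are $\xi'$ arbitrarily close to $\xi$ with $T(\xi')<T(\xi)$.*

*(c) If $k$ is odd and $\alpha b>0$, then $T$ is finite everywhere. If $k$ is even, then $T\equiv\infty$ for $\alpha<0$, and $T$ is infinite at no more than one point for $\alpha>0$.*

*Proof.* (a) The forcing is bounded on bounded time intervals. So for large $K$ and $|u|\ge K$, the quantity $|u|$ decreases if $\alpha u^k<0$, while if $\alpha u^k>0$,
$$\tfrac{d}{d\tau}|u|^{2-k}=-(k-2)|\alpha|\big(1+O(|u|^{1-k})\big).$$
A solution can blow up only through the second region, and it does so within time $O(K^{2-k})$ of entering it. Together with continuous dependence on $\xi$, this proves (a). It also gives $|u|^{2-k}\sim(k-2)|\alpha|(T-\tau)$.

(b) Replacing $u$ by $-u$ if necessary, assume $u\to+\infty$ and $\alpha>0$. The solution $\tilde u$ started at $\xi'>\xi$ stays above $u$, so $T(\xi')\le T(\xi)$. If equality held, the asymptotics above would give $\tilde u/u\to1$. But near $T$,
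$$\tfrac{d}{d\tau}\log(\tilde u-u)\ge(k-1)\alpha u^{k-2}=(k-1+o(1))\tfrac d{d\tau}\log u,$$
so $(\tilde u-u)/u\to\infty$, a contradiction.

(c) For odd $k$ and $\alpha b>0$, the two terms of the equation have the same sign. Thus $u$ eventually has the sign of $b$, and then $\frac d{d\tau}|u|\ge|\alpha||u|^{k-1}$. For even $k$ and $\alpha<0$, use (a). For even $k$ and $\alpha>0$, two solutions $\tilde u>u$ satisfy $\frac d{d\tau}(\tilde u-u)\ge\alpha2^{2-k}(\tilde u-u)^{k-1}$, so they cannot both be global. ∎

Let $z_j=U^\top x_j$, and truncate the labels as $\bar y_j=y_j\mathbf 1\{\|(z_j,\zeta_j)\|\le\log(1/\phi)\}$. Then $|\bar y_j|(1+\|z_j\|)\lesssim1$, and $\mathsf E[(y-\bar y)^2(1+\|z\|^2)]\le\phi^{10}$ for small $\phi$. For $I\subset[n]$, define
$$Z_I(w)=\frac1n\sum_{j\in I}\big(y_j\sigma'(w^\top x_j)x_j-G(w)\big),\qquad Z=Z_{[n]},$$
$$J(w)=\frac1n\sum_{j=1}^n\big(\bar y_j\sigma''(w^\top x_j)z_jx_j^\top-\mathsf E[\bar y\,\sigma''(w^\top x)\,zx^\top]\big).$$

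**Lemma 9.** *With high probability, for all unit vectors $w,w'$ and every union $I$ of consecutive batches:*

*(a) $\|Z_I(w)\|\lesssim\sqrt{\phi|I|/n}$ and $\|J(w)\|\lesssim\sqrt\phi$.*

*(b) $\|Z_I(w')-Z_I(w)\|\lesssim\sqrt\phi\,\|w'-w\|+\phi^2$.*

*(c) $\|U^\top(Z(w')-Z(w))-J(w)(w'-w)\|\lesssim\sqrt\phi\,\|w'-w\|^2+\phi^2$.*

*Proof.* With high probability, the data matrix has norm at most $C\sqrt n$ [Ver18, Theorem 4.4.5], and $\frac1n\sum_j(y_j-\bar y_j)^2\le\phi^8$ by Markov's inequality. On this event, replacing $y$ by $\bar y$ in $Z_I$, including in its centering, changes it by $O(\phi^4)$ uniformly in $w$.

After this replacement, $Z_I$ and $J$ are $\tilde O(1)$-Lipschitz on the same event. It therefore suffices to take $w,w'$ in a $\phi^2$-net of the sphere and to test against vectors in $1/2$-nets. Together with the choice of $I$, this leaves $e^{Cd\log(1/\phi)}$ scalar sums.

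The derivatives of $\sigma$ are bounded, and a product of two Gaussian variables is sub-exponential. So the summands have $\psi_1$-norm $\tilde O(1)$ in (a), $\tilde O(\|w'-w\|)$ in (b), and $\tilde O(\|w'-w\|^2)$ in (c). For (c) we used that the Taylor remainder of $\sigma'$ is at most $C((w'-w)^\top x_j)^2$.

Apply Bernstein's inequality with $\lambda=C'd\log(1/\phi)$. Since $|I|\ge n/Q\ge d$, all the sums are simultaneously at most $\tilde O(\sqrt{d|I|})$ times the corresponding $\psi_1$-norm. Dividing by $n$ proves the lemma. In (a), the net error $\tilde O(\phi^2)$ is absorbed in the bound. ∎

Call a scale $s$ *admissible* if $\mu\le s\le\phi^c$ for some $c>0$, $ds^2\to\infty$, and $\log N=O(ds^2)$. If $R<\infty$, then $s=\mu$ is admissible. The next lemma identifies the drift $b=(b_1,\dots,b_M)$.

**Lemma 10.** *Let $s$ be admissible. With high probability, every initial weight $w=w_{i,0}$ satisfies $\|U^\top w\|\le Cs$ and*
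$$\|U^\top Z(w)\|+|w^\top Z(w)|\lesssim\sqrt\phi\,s^{3/4},\qquad J(w)Z(w)=\phi\,b+\tilde O(\phi\,s^{3/4}).$$

*Proof.* The first claim follows from (5). Fix such a $w$, which is independent of the data, and put $\lambda=ds^{3/2}$. Each bound below fails with probability at most $Ce^{-\lambda}$. Since $\lambda\gg\log N$, a union bound over neurons is allowed. As in Lemma 9, we may replace $y$ by $\bar y$ in $Z$.

Let $P$ be the projection onto the span of $w$ and the columns of $U$. In an orthonormal basis of this span, the entries of $PZ(w)$ and $J(w)P$ are averages of $n$ independent centered variables with $\psi_1$-norm $\tilde O(1)$. They are therefore $\tilde O(\sqrt{\lambda/n})=\tilde O(\sqrt\phi\,s^{3/4})$. This proves the first displayed bound, and gives $J(w)PZ(w)=\tilde O(\phi s^{3/2})$.

Set $\tilde x_j=(I_d-P)x_j$, $p_j=\bar y_j\sigma'(w^\top x_j)$ and $p_j'=\bar y_j\sigma''(w^\top x_j)z_{j,r}$. The vectors $\tilde x_j$ are independent of $(p,p')$, and
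$$\big[J(w)(I_d-P)Z(w)\big]_r=\frac1{n^2}\Big\langle\sum_jp_j'\tilde x_j,\ \sum_jp_j\tilde x_j\Big\rangle.$$
Conditionally on $(p,p')$, this is a sum of $d-M-1$ independent products of Gaussians, each with mean $\langle p,p'\rangle/n^2$ and $\psi_1$-norm $\tilde O(1/n)$. It therefore equals $\phi\langle p,p'\rangle/n+\tilde O(\phi s^{3/4})$. By Bernstein's inequality once more,
$$\langle p,p'\rangle/n=\mathsf E[y^2z_r\,(\sigma'\sigma'')(w^\top x)]+\tilde O(s^{3/4}).$$
Write $w^\top x=m^\top z+\sqrt{1-\|m\|^2}\,z'$ with $z'\sim\mathsf N(0,1)$ independent of $(y,z)$. Since $\sigma'\sigma''$ is Lipschitz, the expectation is $\mathsf E[\sigma'\sigma'']\,\mathsf E[y^2z_r]+O(s)$. Finally, $\mathsf E[y^2z_r]=\mathsf E[z_rg_r(z_r)^2]$, because the other terms in (1) are centered and independent of $z_r$. ∎

Mini-batches reduce to the full batch by a change of variables from the classical method of averaging.

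**Lemma 11.** *Consider a neuron $w_t$ with sign $\omega$ and step-size $\gamma\le\gamma_0/Q$. On the event of Lemma 9, there are unit vectors $\tilde w_t$ with $\tilde w_0=w_0$ and $\sup_t\|\tilde w_t-w_t\|\lesssim\sqrt\phi$ such that*
$$\tilde w_{t+1}\propto\tilde w_t+\gamma\omega\big(G(\tilde w_t)+Z(\tilde w_t)+e_t\big),\qquad\|e_t\|\lesssim\phi^{3/4}+\sqrt\phi\,\|U^\top\tilde w_t\|^{k-2}.\tag{7}$$

*Proof.* In this proof, extend every map $F$ on the sphere by $F(v)=\|v\|F(v/\|v\|)$. Then $w_t=v_t/\|v_t\|$, where $v_0=w_0$ and
$$v_{t+1}=v_t+\gamma\omega\big(G(v_t)+QZ_{B_t}(v_t)\big).$$
Let $I_t$ be the union of the first $(t\bmod Q)$ batches, and let $\Gamma_t=QZ_{I_t}-(t\bmod Q)Z$. Then $\Gamma_0=0$, and $\Gamma_{t+1}-\Gamma_t=QZ_{B_t}-Z$ for every $t$. Hence $\tilde v_t=v_t-\gamma\omega\Gamma_t(v_t)$ satisfies
$$\tilde v_{t+1}-\tilde v_t=\gamma\omega\big(G(v_t)+Z(v_t)+\Gamma_{t+1}(v_t)-\Gamma_{t+1}(v_{t+1})\big).$$
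By homogeneity, we may estimate one step with $\|v_t\|=1$. Write $m=U^\top v_t$. Lemma 9, with $\gamma Q\le1$ and $Q\le\phi^{-1/2}$, gives
$$\|\tilde v_t-v_t\|\lesssim\sqrt\phi,\qquad\|v_{t+1}-v_t\|\lesssim\gamma\big(\|m\|^{k-1}+\phi^{1/4}\big),$$
$$\|\Gamma_{t+1}(v_t)-\Gamma_{t+1}(v_{t+1})\|\lesssim Q\sqrt\phi\,\|v_{t+1}-v_t\|+Q\phi^2\lesssim\sqrt\phi\,\|m\|^{k-1}+\phi^{3/4}.$$
Replacing $v_t$ by $\tilde v_t$ changes $Z$ by $\tilde O(\phi)$. By (4), it changes $G$ by $\tilde O(\sqrt\phi\|m\|^{k-2}+\phi)$. So $\tilde w_t=\tilde v_t/\|\tilde v_t\|$ satisfies (7). ∎

The rest of the reused-batch analysis uses only (7), with arbitrary errors $e_t$ of the stated size. For $Q=1$, the squared loss adds an error of norm at most $C\|a\|_1$, since the data matrix has norm at most $C\sqrt n$. It is therefore covered when $\|a\|_1\le\phi$.

For a given sign $\omega$, call the coordinate $q$ of a vector $v$ *active* if $\omega\kappa_q(\beta_q^\top v)^k>0$. Let $V(v)$ be the Euclidean norm of the active coordinates. The function $V$ is $1$-Lipschitz and positively homogeneous.

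**Lemma 12.** *Let unit vectors satisfy $w_{t+1}\propto w_t+\gamma\omega G(w_t)+\gamma e_t$ with $\gamma\le\gamma_0$ and $\|e_t\|\le\delta$, and let $m_t=U^\top w_t$. There is $c_0>0$ such that the following hold for all sufficiently small $\epsilon$. In (a) and (b), assume $V(w_0)\ge\rho$ and $\delta\le c_0\epsilon\rho^{k-1}$ for some $\rho\in(0,1/2]$.*

*(a) $V(w_t)\ge1-2\epsilon$ whenever $\gamma t\ge C_\epsilon\rho^{2-k}$, and $\limsup_t\|w_t-Um_t\|\le C\delta$.*

*(b) If $|m_{0,q}|\le\epsilon V(w_0)$, then $|m_{t,q}|\le\epsilon$ for all $t$, and $\limsup_t|m_{t,q}|\le C\delta$.*

*(c) If $k$ is even, $\omega\kappa_q<0$, $\|m_0\|\le\epsilon/2$ and $\delta\le c_0\epsilon^{k-1}$, then $|m_{t,q}|\le\epsilon$ for all $t$.*

*Proof.* Let $F(w)=w+\gamma\omega G(w)$ and $\vartheta=1+\gamma\omega\nu(m)$. By (4), $F$ multiplies the component orthogonal to $U$ by $\vartheta$, and the $q$-th coordinate by $\vartheta+\gamma\omega\kappa_qm_q^{k-2}h_q(m_q)$. All multipliers lie in $[1/2,3/2]$. Thus $F$ preserves the signs of the coordinates, and $w_{t+1}$ is within $C\gamma\delta$ of $F(w_t)/\|F(w_t)\|$.

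Write $V=V(w_t)$. Since $h_q\ge c$ and the active coordinates satisfy $\sum|m_q|^k\ge cV^k$,
$$V(F(w_t))^2\ge\vartheta^2V^2(1+c\gamma V^{k-2}).$$
The rest of $F(w_t)$ has squared norm at most $\vartheta^2(1-V^2)$. Normalizing gives
$$V(w_{t+1})\ge V+c\gamma V^{k-1}(1-V^2)-C\gamma\delta.$$
While $\rho\le V\le1-\epsilon$, the increment is at least $c\gamma\epsilon V^{k-1}$. When $V>1-\epsilon$, it is at least $-\epsilon$. So $V\ge\rho$ at all times, and (6) gives the first claim of (a).

Let $\chi_t=|m_{t,q}|/V(w_t)$. The multiplier of the $q$-th coordinate is at most $\vartheta(1+C\gamma(\chi_tV)^{k-2})$. If $\chi_t\le\epsilon$, it follows that
$$\chi_{t+1}\le\chi_t(1-c\gamma V^{k-2})+C\gamma\delta/V\le\epsilon.$$
This proves the first claim of (b). Once $V\ge1/2$, the same recursion gives $\limsup_t\chi_t\le C\delta$. The recursion also holds for $\chi_t=\|w_t-Um_t\|/V(w_t)$ once $V\ge1-2\epsilon$, because that component has multiplier $\vartheta$. This completes (a) and (b).

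For (c), let $V_-$ be the norm of the coordinates with $\omega\kappa_q<0$. Then $V_-(F(w))^2\le\vartheta^2V_-^2(1-c\gamma V_-^{k-2})$, and the rest of $F(w)$ has squared norm at least $\vartheta^2(1-V_-^2)$. Hence
$$V_-(w_{t+1})\le V_--c\gamma V_-^{k-1}(1-V_-^2)+C\gamma\delta.$$
So $V_-$ decreases on $[\epsilon/2,\epsilon]$ and cannot jump over this interval. ∎

## 8 Proof of Proposition 1

Substituting $u=b_r\bar u$ in (3) gives $\dot{\bar u}=\omega S_r\bar u^{k-1}+\tau$. If $\omega S_r<0$, the solution from zero satisfies $0\le\bar u\le\tau^2/2$. If $\omega S_r>0$, rescaling time by $|S_r|^{1/(2k-3)}$ and $\bar u$ by $|S_r|^{2/(2k-3)}$ gives the equation that defines $\tau_k$.

The basins are open by Lemma 8(a). With $\omega=\operatorname{sign}\kappa_r$, we have $T_r^\omega\to0$ as $\xi_r\to+\infty$, so $R_r<\infty$.

If the sign $\omega$ has a winner, a neighborhood of zero lies in $\mathcal O^\omega_{r_\omega}$, and this set is disjoint from the other basins of that sign. If it has none, then $k$ is even and $\omega\kappa_q<0$ for all $q$, so its basins are empty by Lemma 8(c). Hence $R_r=0$ exactly for the winners. ∎

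## 9 Proof of Theorem 2

We prove a slightly more general statement. Replace $\mu$ by any admissible $s$ for which $\theta:=\phi s^{3-2k}$ converges to some $\theta_\infty\in[0,1]$, and replace $b$ in (3) by $\theta_\infty b$. The theorem is the case $s=\mu$, $\theta=1$.

On the events of Lemmas 9 and 10, the argument is deterministic and all error bounds are uniform over neurons. By compactness of $\mathcal K$ and continuity of the blow-up times, it suffices to treat a sequence of neurons with $U^\top w_0/s\to\xi\in\mathcal K$. By Lemma 11, we may assume that $w_t$ itself satisfies (7).

Write $m_t=U^\top w_t$, $T_q=T_q^\omega(\xi)$ and $T=\min_qT_q$. Call $q$ *leading* if $T_q=T$, and fix $\bar T>T$ smaller than $T_q$ for all other $q$. Set
$$\rho=s^{2/3},\qquad\Delta=\gamma s^{k-2},\qquad\Pi_t=\gamma\sum_{t'<t}\|m_{t'}\|^{k-1}.$$
Let $t_*$ be the first $t$ with $\Pi_t\ge\rho$ or $\Delta t\ge\bar T$. In the next two steps we consider any $t$ with $\Pi_t\le2\rho$ and $\Delta t\le\bar T+1$. Since $\sqrt\phi\le s^{k-3/2}$, such $t$ satisfy $\gamma t\sqrt\phi\le Cs^{1/2}$.

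**Displacement of the Neuron.** Write $w_t=v_t/\|v_t\|$, where $v_0=w_0$ and
$$v_{t+1}=v_t+\gamma\omega\|v_t\|\big(G(w_t)+Z(w_t)+e_t\big).\tag{8}$$
Using $\|m\|^{k-2}\le s^{k-2}+\|m\|^{k-1}/s$, we get
$$\gamma\sum_{t'<t}\|e_{t'}\|\lesssim\phi^{3/4}s^{2-k}+\sqrt\phi\,(1+\rho/s)\lesssim s^{7/6}.$$
The population terms in (8) have total norm $O(\rho)$, and the terms $Z$ have total norm $\tilde O(s^{1/2})$. Hence $\|w_t-w_0\|+|\|v_t\|-1|\lesssim s^{1/2}$.

By Lemma 9(a,b), replacing $\|v_{t'}\|Z(w_{t'})$ by $Z(w_0)$ in (8) then costs $\tilde O(s)$ in total. So $v_t=w_0+\omega\gamma tZ(w_0)+\tilde O(\rho)$. Lemma 10 gives $\gamma t(|w_0^\top Z(w_0)|+\|U^\top Z(w_0)\|)\lesssim s^{5/4}$. Therefore
$$\|v_t\|=1+\tilde O(\rho),\qquad w_t=w_0+\omega\gamma tZ(w_0)+\tilde O(\rho),\qquad\|m_t\|\lesssim\rho.\tag{9}$$
In particular, one step increases $\Pi_t$ by $\tilde O(\rho^2)$. Thus $\Pi_{t_*}\le2\rho$, and the estimates apply to all $t\le t_*$.

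**The Drift.** By Lemma 9(a,c), Lemma 10 and (9),
$$U^\top Z(w_t)=U^\top Z(w_0)+J(w_0)(w_t-w_0)+\tilde O(\sqrt\phi\,s)=\omega\gamma t\,\phi\,b+\tilde O(\sqrt\phi\,\rho).$$
Apply $U^\top$ to (8) and sum over time. The error in the last display contributes $\tilde O(s^{1/2}\rho)=\tilde O(s^{7/6})$, and so do the $e_{t'}$. By (4) and (9), we may replace $\|v\|$ by $1$ and $\beta_q^\top G(w)$ by $\kappa_qm_q^{k-1}$ at a total cost $\tilde O(\rho^2)$.

All these errors are $o(s)$. So $u_t=m_t/s$ satisfies, uniformly in $t\le t_*$ and $q$,
$$u_{t,q}=u_{0,q}+\Delta\sum_{t'<t}\big(\omega\kappa_qu_{t',q}^{k-1}+\theta\,b_q\,\Delta t'\big)+o(1).\tag{10}$$

**The Race.** Each coordinate of (10) is an Euler scheme for (3), with vanishing step and vanishing cumulative error. By the discrete Grönwall inequality, for every $T'<T_q$ it converges to the solution of (3), uniformly over $t\le t_*$ with $\Delta t\le T'$.

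Consequently, the non-leading coordinates of $u_t$ are bounded up to $t_*$. Also $\liminf\Delta t_*\ge T$, because $\Pi_t=O(s)$ as long as $u$ is bounded.

Now let $q$ be leading. After a change of sign, Lemma 8(a) lets us assume that its solution tends to $+\infty$ and that the coefficient of $u^{k-1}$ is $|\kappa_q|$. Put
$$p_t=u_{0,q}+\Delta|\kappa_q|\sum_{t'<t}u_{t',q}^{k-1}.$$
For $t\le t_*$, we have $|p_t-u_{t,q}|\le C$ by (10), and $|p_t|\le C\rho/s$, so that $\Delta|p_t|^{k-2}=o(1)$.

For any large constant $K$, the convergence just shown gives $p_t\ge K$ at some step with $\Delta t<T$. From then on $u_{t,q}\ge p_t/2$ and $p_{t+1}\ge p_t+c\Delta p_t^{k-1}$. By (6), $\Delta t_*\le T+CK^{2-k}$. Since $K$ is arbitrary, $\Delta t_*\to T<\bar T$, and so $\Pi_{t_*}\ge\rho$.

The leading coordinates are active at $t_*$. Each of them is bounded until $p_t$ reaches $K$ and keeps its sign afterwards. Hence, for fixed $K$,
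$$\frac\rho s\le\Delta\sum_{t<t_*}\|u_t\|^{k-1}\le C_K+C\sum_{q\text{ leading}}|u_{t_*,q}|.$$
We conclude that $V(w_{t_*})\ge c\rho$, while $|m_{t_*,q}|=O(s)=o(\rho)$ for every non-leading $q$.

**Putting Everything Together.** By Lemma 9(a), the recursion (7) satisfies the hypothesis of Lemma 12 at all times, with $\delta=\tilde O(\sqrt\phi)$. Moreover $\delta=o(\rho^{k-1})$, because $k-\frac32>\frac23(k-1)$ for $k\ge3$.

Apply Lemma 12 from time $t_*$, with $c\rho$ in place of $\rho$ and an arbitrarily small $\epsilon'$ in place of $\epsilon$. Before $t_*$, all overlaps are $o(1)$ by (9). This proves (a), (b) and the first half of (c).

If $r$ is the only leading coordinate, then $m_{t,r}^2\ge(1-2\epsilon')^2-M\epsilon'^2$ whenever $\gamma(t-t_*)\ge C_{\epsilon'}\rho^{2-k}$. Since $\rho^{2-k}=o(s^{2-k})$, this proves the second half of (c). ∎

## 10 Proof of Theorem 3 and Its Corollaries

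First let $R<\infty$ and $D=d\mu^2$, so that $D\to\infty$ and $\log N=(R^2+o(1))D/2$.

**Upper Bound.** There is nothing to prove if $R_r=0$. Otherwise fix $0<R'<R_r$ and a sign $\omega$. We show that, with high probability, no neuron of this sign with $\|\xi_i\|\le R'$ is counted in $\overline N_r$.

If $k$ is even and $\omega\kappa_r<0$, this follows from Lemmas 11 and 12(c). In all other cases, we claim that $T^\omega<T_r^\omega$ on the ball $\|\xi\|\le R'$. Suppose instead that $T_r^\omega(\xi)=T^\omega(\xi)$ at a point of this ball.

- If the common value is finite, then by Lemma 8(b) an arbitrarily small change of $\xi_r$ moves $\xi$ into $\mathcal O_r^\omega$.
- If it is infinite, then $k$ is even, since for odd $k$ the winner blows up from every initial value. By Lemma 8(c), an arbitrarily small change of $\xi_r$ again moves $\xi$ into $\mathcal O_r^\omega$.

Both cases contradict $R'<R_r$. So Theorem 2(b) applies to the ball.

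Thus $\overline N_r\le\#\{i:\|\xi_i\|>R'\}$. By (5), this count has expectation $\exp((R^2-R'^2+o(1))D/2)$. Markov's inequality gives (a) on taking $R'\in(R,R_r)$, and the upper bound in (b) on letting $R'\uparrow R_r$.

**Lower Bound.** Let $R_r<R'<R$. For some sign $\omega$, the open set $\mathcal O_r^\omega$ contains a closed ball $\mathcal K_r$ of positive radius at distance less than $R'$ from the origin. By Theorem 2(c), every neuron with $\omega_i=\omega$ and $\xi_i\in\mathcal K_r$ is counted in $\underline N_r$.

The number of these neurons is binomial, with mean at least $\exp((R^2-R'^2+o(1))D/2)\to\infty$ by (5). It exceeds half its mean with high probability. Letting $R'\downarrow R_r$ proves (b).

**The Case $R=\infty$.** Take $s=\lambda\max(\mu,d^{-1/2})$, with $\lambda\to\infty$ so slowly that $ds^2=o(\log N)$ and $s\le\phi^c$. This is possible because $n\le d^{O(1)}$. Keep only $\lceil e^{ds^2}\rceil$ neurons. For this sub-layer, $s$ is admissible and $\theta_\infty=0$.

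Without forcing, a small ball around the $r$-th standard basis vector lies in the basin of $r$ for $\omega=\operatorname{sign}\kappa_r$. By (5), with high probability a retained neuron of this sign starts in that ball. The statement proved in Section 9 gives (c). ∎

**Proof of Corollary 4.** If $R_r>R$, Theorem 3(a) holds for every $\epsilon$. So, uniformly in $t$ and $\hat a$,
$$\mathsf E_x\big[\hat a^\top\sigma(W_tx)\,g_r(\beta_r^\top x)\big]=\sum_i\hat a_i\psi_r(\beta_r^\top w_{i,t})=o(1).$$
The components of the target are orthogonal, and Bessel's inequality gives the first claim. If $R=0$, then $\max_i\|\xi_i\|\to0$ in probability by (5). The second claim follows from Theorem 2(c), applied to a small ball around zero, and Proposition 1. ∎

**Proof of Corollary 5.** For odd $k$, $T^\omega$ is finite everywhere, so Theorem 2(a) applies to every neuron. Fix a small $\epsilon'>0$. For $r\le\Lambda$, let $\mathcal N_r$ be the set of neurons used in the lower bound above with $R'=R_r+\epsilon'$.

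Form $A\in\mathbb R^{N\times M}$ from $W_tU$ by setting the entry $(i,r)$ to zero if $\|\xi_i\|\le R_r-\epsilon'$, or if $i\in\mathcal N_q$ for some $q\ne r$. Theorem 2(b) applies to all these entries. So for large $t$,
$$\|W_t-AU^\top\|\lesssim\sqrt{N\phi}=o(1).$$
Let $N_r'=\#\{i:\|\xi_i\|>R_r-\epsilon'\}$. The rows in the sets $\mathcal N_r$ and the Cauchy–Schwarz inequality give
$$\tfrac14\operatorname{diag}(|\mathcal N_r|)\preceq A^\top A\preceq M\operatorname{diag}(N_r'),$$
where $\mathcal N_r=\emptyset$ for $r>\Lambda$. By (5), $N_r'=0$ for $r>\Lambda$, and both counts are $N^{1-R_r^2/R^2+O(\epsilon')}$ for $r\le\Lambda$. Weyl's inequalities and $\epsilon'\downarrow0$ finish the proof. ∎

## 11 Proof of Theorem 7

We may assume that $\epsilon$ is small. Fix $r$, and let $\omega=\operatorname{sign}\kappa_r$, $\lambda=\min(\sqrt{\log N},\log d)$ and $s=\lambda/\sqrt d$. By (5), with high probability some neuron of sign $\omega$ has $m_0/s$ within $\epsilon/4$ of the $r$-th standard basis vector. Take the first such neuron; this choice is independent of the data. Write $w_t=v_t/\|v_t\|$ as in the proof of Lemma 11.

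**The Noise.** During the first pass,
$$Y_t=\gamma\omega\sum_{t'<t}\min(\|v_{t'}\|,2)\,QZ_{B_{t'}}(w_{t'})$$
is a martingale. Its increments have conditional mean squared norm at most $CdQ/n\le C\sqrt\phi$. For $U^\top Y_t$ the bound is $C\sqrt\phi/d$.

Let $t_1=\lceil Ks^{2-k}\rceil$ for a large constant $K$. Since $n\ge d^{k-1}$, we have $t_1\sqrt\phi=O(\lambda^{2-k})\to0$. Thus $t_1=o(Q)$, and Doob's inequality gives, with high probability,
$$\max_{t\le t_1}\|Y_t\|=o(1),\qquad\max_{t\le t_1}\|U^\top Y_t\|=o(s).$$

**The Escape.** Let $p_t=U^\top(v_t-Y_t)$ and $\rho=d^{-1/10}$. We claim that for $t\le t_1$, up to the first time that $p_{t,r}\ge\rho$,
$$\tfrac12\le\|v_t\|\le2,\qquad p_{t,r}\ge s/2,\qquad|p_{t,q}|\le\tfrac\epsilon2\,p_{t,r}\quad(q\ne r).$$
This holds at $t=0$. If it holds up to $t$, then $m_{t,r}\asymp p_{t,r}$ and $|m_{t,q}|\le\epsilon m_{t,r}$. Since $p_{t+1}-p_t=\gamma\omega\|v_t\|U^\top G(w_t)$, formula (4) gives
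$$p_{t+1,r}-p_{t,r}\asymp p_{t,r}^{k-1},\qquad|p_{t+1,q}-p_{t,q}|\le C(\epsilon^{k-1}+\rho^2)\,p_{t,r}^{k-1}.$$
For small $\epsilon$ and large $d$, the second increment is at most $\epsilon/2$ times the first. Moreover,
$$\|v_{t+1}-w_0\|\le\|Y_{t+1}\|+C\sum_{t'\le t}p_{t',r}^{k-1}\le o(1)+Cp_{t+1,r}=o(1).$$
The claim follows by induction. By (6), $p_{t,r}$ reaches $\rho$ before $t_1$ if $K$ is large. At that time $V(w_t)\ge m_{t,r}\ge\rho/4$, and $|m_{t,q}|\le\epsilon V(w_t)$ for $q\ne r$.

**Putting Everything Together.** By Lemma 9(a), the gradient error of each batch is $\tilde O(\phi^{1/4})$. This is $o(\rho^{k-1})$, because $\phi\le d^{2-k}$ and $(k-2)/4>(k-1)/10$.

Lemma 12 now shows that after $O(\rho^{2-k})=o(Q)$ further steps, and for the rest of the pass, $m_{t,r}^2\ge(1-2\epsilon)^2-M\epsilon^2$. Since $\epsilon$ is arbitrary and $M$ is fixed, the theorem follows. ∎
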